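# A Smoothing Newton Method of Any Order for Monotone Second-Order-Cone Complementarity Problems under a Kernel Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischer-Burmeister smoothing Newton methods for the second-order cone complementarity problem (SOCCP) are known to converge quadratically when the limiting Jacobians are nonsingular. We weaken this hypothesis and raise the order. The tool is an exact smoothing: each solution solves the smoothed system for all small positive values of the parameter. Let the SOCCP be solvable, and let its mapping be monotone, or have the uniform Cartesian P-property, with a locally Lipschitz Jacobian. Assume that, at every solution of maximal rank, the kernel of one explicit matrix is tangent to the solution set. This condition is strictly weaker than a local error bound and requires neither uniqueness nor strict complementarity. Then, for any prescribed $p$ and any starting point, our algorithm converges with Q-order $p+1$, eventually using one Jacobian, one factorization and $p$ function values per iteration. A variant converges Q-superlinearly, eventually using one function value and $O(n^2)$ operations per iteration. For monotone problems with a Lipschitz Jacobian and a unique solution, no weaker condition on the first-order data, taken up to scaling of the cone, guarantees superlinear convergence of any deterministic method. For $n\ge 2p$, the order $p+1$ is optimal among iterations without memory that use the same information.

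## 1. Introduction

Given a continuously differentiable mapping $f:R^n\to R^n$, the second-order cone complementarity problem (SOCCP) asks for a pair $z=(x,y)$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad y=f(x).\tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ and $\mathcal K^{n_i}=\{(x_1,x_2)\in R\times R^{n_i-1}:\|x_2\|\le x_1\}$. We write $S\subset R^{2n}$ for the solution set. A solution is *strictly complementary* if $x+y\in\operatorname{int}\mathcal K$.

Smoothing functions for (1.1) were developed by Fukushima, Luo and Tseng [8]. Hayashi, Yamashita and Fukushima [10] combined them with regularization. Sagara [18] analyzed a method based on the smoothed Fischer-Burmeister function with an outside parameter; see also Narushima, Ogasawara and Hayashi [15]. Theorem 5.1 of [18] gives global convergence under the uniform Cartesian P-property and Condition A of Pan and Chen [17]. Theorem 5.2 of [18] gives quadratic convergence for monotone $f$ if $S$ is nonempty and bounded and all accumulation points of the Jacobians are nonsingular.

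Parts of these hypotheses have been relaxed for other methods. Huang and Ni [11] obtained global convergence for solvable monotone problems. Quadratic convergence to a nondegenerate solution without strict complementarity was proved for second-order cone programs in [12, 14]. For semidefinite programs, Feng, Ding and Li [7] need only one suitable nonsingular generalized Jacobian. Nonisolated solutions have been treated under error bounds. Dan, Yamashita and Fukushima [3] did this for the nonnegative orthant, and Charisopoulos and Davis [2] with a bundle of linearizations at each step. Lee and Wright [13] solve a linearized generalized equation at each step. They obtain order two under a Lipschitz error bound, and superlinear convergence under a Hölder bound with exponent above $1/2$.

More is known for smooth equations. Using one factorized Jacobian $p$ times gives order $p+1$ (Shamanskii [19]; Fan [6] under an error bound), and Broyden's method converges superlinearly without new Jacobians [1]. These results do not apply to the Fischer-Burmeister system at a solution that is not strictly complementary; see Remark 3.1.

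In this paper we obtain both rates for the SOCCP by modifying the algorithm of [18]. Suppose that $S\ne\emptyset$, that $f$ is monotone or has the uniform Cartesian P-property, and that its Jacobian is locally Lipschitz. Our only further hypothesis is a *kernel condition* (Definition 3.1) at the solutions of maximal rank.

- The algorithm converges from every starting point with Q-order $p+1$, eventually using one Jacobian, one factorization and $p$ values of $f$ per iteration. Its Broyden variant converges Q-superlinearly (Theorem 5.2).
- The kernel condition is automatic under the uniform Cartesian P-property. For monotone $f$, it holds at a solution if there is a local error bound there, or just one nonsingular limit of the smoothed Jacobians. It can hold when every Hölder error bound fails (Proposition 3.1 and Example 3.1).
- For monotone problems with a Lipschitz Jacobian and a unique solution, it is the weakest condition on the first-order data, up to scaling of the cone, under which any deterministic method is guaranteed to be superlinear (Theorem 5.3).
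- For $n\ge2p$, no iteration without memory that uses the same information has order above $p+1$ (Theorem 5.4).

Global convergence under these assumptions is not new in itself. The rates are asymptotic, and we do not bound the work done before the fast phase begins.

We use several earlier ideas. Discarding small spectral values is a form of active-set identification [4, 5, 7]. For monotone problems on the orthant, nonsingularity of our matrix corresponds to the weak regularity of [4]. Section 4 applies the maximal complementarity argument of Güler and Ye [9] to a regularized path of the kind studied by Zhao and Li [21]. The local estimates in Section 5.2 are classical [1, 19]. The lower bounds adapt the adversary arguments of Sikorski and Trojan [20] and Nemirovsky [16].

Section 2 collects preliminaries. Section 3 introduces the exact smoothing function and the kernel condition. Section 4 shows how the outside parameter steers the iterates to solutions of maximal rank. Section 5 contains the algorithm, its convergence and the lower bounds.

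A prime denotes the Jacobian, and $x^i$ is the $i$th block of $x$. The Moore-Penrose inverse of $A$ is $A^\dagger$. Positive semidefinite matrices need not be symmetric.

## 2. Some Preliminaries

### 2.1 Jordan algebra associated with SOCCP

In a single block, let

$$x\cdot y=L_xy,\qquad L_x=\begin{bmatrix}x_1&x_2^T\\x_2&x_1I\end{bmatrix},\qquad x^2=x\cdot x,\qquad e=(1,0).$$

The spectral factorization is $x=\lambda_1c_1+\lambda_2c_2$, where

$$\lambda_j=\lambda_j(x)=x_1+(-1)^j\|x_2\|,\qquad c_j=\tfrac12\bigl(1,(-1)^j\nu\bigr),$$

and $\nu$ is a unit vector with $x_2=\|x_2\|\nu$. If $n_i=1$, we take $\lambda_1=\lambda_2=x$ and $c_1=c_2=1/2$. A scalar function $\psi$ acts by $\psi(x)=\psi(\lambda_1)c_1+\psi(\lambda_2)c_2$. On $R^n$ all these operations are applied block by block.

We call $(x,y)$ a *complementary pair* if it satisfies the first three conditions of (1.1). The following facts can be found in [8].

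**Property 2.1**

1. The cone $\mathcal K$ is self-dual, contains all squares, and consists of the vectors with nonnegative spectral values. In each block, $L_xc_j=\lambda_jc_j$, and $L_x$ is multiplication by $(\lambda_1+\lambda_2)/2$ on $\{c_1,c_2\}^\perp$.
2. A complementary pair satisfies $x\cdot y=0$. In each block, $x$ and $y$ are nonnegative combinations of the same $c_1,c_2$, and neither $c_j$ occurs in both.
3. If the scalar function $\psi$ is $C^1$, so is $x\mapsto\psi(x)$. Its Jacobian multiplies $c_j$ by $\psi'(\lambda_j)$. On $\{c_1,c_2\}^\perp$ it is multiplication by $(\psi(\lambda_2)-\psi(\lambda_1))/(\lambda_2-\lambda_1)$, read as $\psi'(\lambda_1)$ if $\lambda_1=\lambda_2$.
4. If $t>0$ and $u=(x^2+y^2+2t^2e)^{1/2}$, then $u-x,\ u-y\in\mathcal K$, and $L_u^2-L_x^2-L_y^2$ is positive definite.

By part 1, each block of $\exp(L_h)$ is a positive multiple of a hyperbolic rotation in the plane of the spectral vectors of $h$. Hence the symmetric matrix $\exp(L_h)$ maps $\mathcal K$ onto itself for every $h\in R^n$.

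**Lemma 2.1** *If $\psi\in C^\infty(R)$, then $x\mapsto\psi(x)$ is $C^\infty$.*

*Proof.* In one block, $\psi(x)=\bigl(g_0(x_1,\|x_2\|),\,g_1(x_1,\|x_2\|)x_2\bigr)$, where

$$g_0(a,s)=\tfrac12\bigl(\psi(a+s)+\psi(a-s)\bigr),\qquad g_1(a,s)=\tfrac12\int_{-1}^1\psi'(a+\tau s)\,d\tau .$$

Both are smooth and even in $s$. For any such $g$, the functions $\partial_ag$ and $s^{-1}\partial_sg=\int_0^1(\partial_s^2g)(a,\tau s)\,d\tau$ are again smooth and even in $s$. The function $g(x_1,\|x_2\|)$ is $C^1$ with gradient $(\partial_ag,\,(s^{-1}\partial_sg)x_2)$. Induction on the order of differentiation completes the proof. q.e.d.

### 2.2 The Fischer-Burmeister function

For $t\ge0$, put

$$\phi_t(x,y)=x+y-(x^2+y^2+2t^2e)^{1/2},\qquad H_t(z)=\begin{pmatrix}\phi_t(x,y)\\ f(x)-y\end{pmatrix}.$$

The zeros of $H_0$ are the solutions of (1.1) [8]. For $t>0$, with $u$ as in Property 2.1(4), differentiation of $u^2=x^2+y^2+2t^2e$ gives

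$$\phi_t'(x,y)(\xi,\eta)=\xi+\eta-\omega,\qquad \omega=L_u^{-1}(L_x\xi+L_y\eta).\tag{2.1}$$

Property 2.1(4) shows that $L_u^{-1}[L_x\ \ L_y]$ has norm at most one in each block. Thus

$$\|\omega^i\|^2\le\|\xi^i\|^2+\|\eta^i\|^2\qquad(i=1,\dots,m).\tag{2.2}$$

In particular $\phi_0=\lim_{t\downarrow0}\phi_t$ is Lipschitz.

Let $t>0$ and $a=\phi_t(x,y)$. Property 2.1(4) and the square of the identity $u=x+y-a$ give

$$x-a\in\mathcal K,\qquad y-a\in\mathcal K,\qquad (x-a)\cdot(y-a)=t^2e+\tfrac12a^2.\tag{2.3}$$

The first component in block $i$ reads $\langle x^i-a^i,y^i-a^i\rangle=t^2+\frac12\|a^i\|^2$.

### 2.3 The solution set

The mapping $f$ has the *uniform Cartesian P-property* if, for some $\mu>0$ and all $x,\bar x$,

$$\max_i\,\langle x^i-\bar x^i,f^i(x)-f^i(\bar x)\rangle\ge\mu\|x-\bar x\|^2 .$$

Passing to difference quotients, we then have

$$\max_i\,\langle\xi^i,(f'(x)\xi)^i\rangle\ge\mu\|\xi\|^2\qquad\text{for all }x,\xi.\tag{2.4}$$

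If $f$ is monotone, then $f'(x)$ is positive semidefinite.

**Assumption 2.1** *The set $S$ is nonempty, and $f$ is monotone or has the uniform Cartesian P-property.*

**Lemma 2.2** *Under Assumption 2.1, $S$ is closed and convex. Under the uniform Cartesian P-property it is a single point.*

*Proof.* Closedness is clear. Two solutions $(x,y)$ and $(\bar x,\bar y)$ satisfy

$$\langle x^i-\bar x^i,y^i-\bar y^i\rangle=-\langle x^i,\bar y^i\rangle-\langle\bar x^i,y^i\rangle\le0$$

for every $i$. This proves the last assertion.

If $f$ is monotone, all these products vanish. Hence $(x_\tau,y_\tau)=(1-\tau)(x,y)+\tau(\bar x,\bar y)$ is a complementary pair for $0\le\tau\le1$. For every $v$,

$$\langle v-x_\tau,f(v)-y_\tau\rangle=(1-\tau)\langle v-x,f(v)-y\rangle+\tau\langle v-\bar x,f(v)-\bar y\rangle\ge0.$$

Letting $v$ tend to $x_\tau$ along an arbitrary ray gives $f(x_\tau)=y_\tau$. q.e.d.

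**Definition 2.1** *The rank of a solution $(x,y)$ is the number of positive spectral values of $x+y$, two values being listed for each block. A solution is maximal if no solution has larger rank.*

By Property 2.1(2), the rank is the sum of the corresponding numbers for $x$ and for $y$. A maximal solution need not be strictly complementary.

## 3. An exact smoothing function and its properties

### 3.1 The smoothing function

Fix a $C^\infty$ function $\chi:R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1,\infty)$. For $\theta>0$, let $\psi_\theta(\lambda)=\chi(\lambda/\theta^2)\sqrt\lambda$, extended by zero to $\lambda<0$. We define

$$\hat\phi_\theta(x,y)=x+y-\psi_\theta(x^2+y^2),\qquad E_\theta(z)=\begin{pmatrix}\hat\phi_\theta(x,y)\\ f(x)-y\end{pmatrix}.\tag{3.1}$$

For a complementary pair $z=(x,y)$ and an $n\times n$ matrix $M$, define the $2n\times2n$ matrix

$$J(z,M)=\begin{bmatrix}I-L_{x+y}^\dagger L_x& I-L_{x+y}^\dagger L_y\\ M&-I\end{bmatrix}.\tag{3.2}$$

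For $z\in S$, write $J(z)=J(z,f'(x))$. Up to transposition, this is the limit of $H_t'(z)$ as $t\downarrow0$ computed in [18, Lemma 3.2]. Let $\delta(z)$ be the smallest positive spectral value of $x+y$, with $\delta(z)=\infty$ if there is none.

**Theorem 3.1** *The function $\hat\phi_\theta$ is $C^\infty$, and $\|\hat\phi_\theta-\phi_0\|\le\sqrt m\,\theta$ everywhere. If $z^*\in S$ and $0<\theta<\delta(z^*)$, then*

$$E_\theta(z^*)=0,\qquad E_\theta'(z^*)=J(z^*).$$

*If moreover $z^*$ is maximal, then $E_\theta$ vanishes at all solutions near $z^*$.*

*Proof.* The first sentence follows from Lemma 2.1 and the bound $|\psi_\theta(\lambda)-\sqrt\lambda|\le\theta$ for $\lambda\ge0$.

Put $u=x^*+y^*$, so that $(x^*)^2+(y^*)^2=u^2$. In any block, each of the spectral values $\sigma_1,\sigma_2$ of $u$ is zero or larger than $\theta$. Therefore $\psi_\theta(u^2)=u$, which gives $E_\theta(z^*)=0$.

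Next, $\psi_\theta'(\sigma_j^2)$ equals $1/(2\sigma_j)$ if $\sigma_j>0$, and zero otherwise. The divided difference of $\psi_\theta$ at $\sigma_1^2,\sigma_2^2$ equals $1/(\sigma_1+\sigma_2)$ if $\sigma_1+\sigma_2>0$, and zero otherwise. By Property 2.1(1) and (3), the Jacobian of $\psi_\theta$ at $u^2$ is $\frac12L_u^\dagger$. The chain rule gives $E_\theta'(z^*)=J(z^*)$.

Finally, let $z^*$ be maximal and let $z\in S$ be near $z^*$. The spectral values of $x+y$ that are positive at $z^*$ still exceed $\theta$. By maximality the others vanish. Hence $\theta<\delta(z)$ and $E_\theta(z)=0$. q.e.d.

The mapping $E_\theta$ may also have zeros outside $S$, so our algorithm will monitor $H_0$.

**Remark 3.1** Reusing a Jacobian of $H_0$ does not give order three. Take $n=1$ and $f(x)=\exp(x)-1$, so that $S=\{(0,0)\}$. The Newton step from $(r,r)$, with small $r>0$, leads to $(x^+,-x^+)$, where $x^+=r^2/4+O(r^3)$. A second step with the same matrix leads to a point $(x,y)$ with $(1-1/\sqrt2)(x+y)=\sqrt2\,x^+$. The error is still at least a constant times $r^2$.

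### 3.2 The kernel condition

Under Assumption 2.1, let $T_S(z^*)$ be the tangent cone of the convex set $S$ at $z^*$, that is, the closure of $\bigcup_{\tau>0}\tau(S-z^*)$.

**Definition 3.1** *The kernel condition holds at $z^*\in S$ if $\ker J(z^*)\subset T_S(z^*)$.*

It holds in particular when $J(z^*)$ is nonsingular.

To describe the kernel, let $z=(x,y)$ be a complementary pair. By Property 2.1, $L_x$ and $L_y$ have a common orthonormal basis of eigenvectors, each lying in one block. Let $\alpha_l,\beta_l\ge0$ be their respective eigenvalues. In this basis, $J(z,M)(\xi,\eta)=0$ means that $\eta=M\xi$ and

$$\beta_l\xi_l+\alpha_l\eta_l=0\quad\text{if }\alpha_l+\beta_l>0,\qquad \xi_l+\eta_l=0\quad\text{if }\alpha_l=\beta_l=0.\tag{3.3}$$

In both cases $\xi_l\eta_l\le0$.

**Lemma 3.1** *Let $z$ be a complementary pair, let $M$ be positive semidefinite, and let $\zeta=(\xi,\eta)$ with $\eta=M\xi$. The following are equivalent.*

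1. *$J(z,M)\zeta=0$.*
2. *$\xi=L_xh$ and $\eta=-L_yh$ for some $h\in R^n$.*
3. *$\zeta$ is the velocity at $\tau=0$ of a smooth curve $(z_\tau)_{\tau\in R}$ of complementary pairs with $z_0=z$.*

*They imply that $\xi_l\eta_l=0$ for every $l$.*

*Proof.* Assume 1. The numbers $\xi_l\eta_l\le0$ have sum $\langle\xi,M\xi\rangle\ge0$, so they all vanish. If $\alpha_l=\beta_l=0$, then (3.3) gives $\xi_l=\eta_l=0$, and we put $h_l=0$. Otherwise (3.3) says that $(\xi_l,\eta_l)=h_l(\alpha_l,-\beta_l)$ for some $h_l$. This proves 2.

Assume 2, and put

$$Q_\tau=\exp(\tau L_h),\qquad z_\tau=(x_\tau,y_\tau)=(Q_\tau x,\ Q_\tau^{-1}y).\tag{3.4}$$

These pairs are complementary. Their velocity at $0$ is $(L_hx,-L_hy)=\zeta$, which proves 3.

Assume 3. Differentiating $x_\tau\cdot y_\tau=0$ gives $L_y\xi+L_x\eta=0$, the first part of (3.3). The kernel of $L_{x+y}$ is spanned by vectors $c\in\mathcal K$ with $\langle c,x+y\rangle=0$. For each such $c$, the nonnegative function $\langle c,x_\tau+y_\tau\rangle$ vanishes at $\tau=0$. Hence $\langle c,\xi+\eta\rangle=0$, which gives the second part of (3.3). q.e.d.

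**Proposition 3.1** *The kernel condition holds at $z^*\in S$ in each of the following cases. In (a) and (b), $J(z^*)$ is nonsingular.*

(a) *$f$ has the uniform Cartesian P-property.*

(b) *$f$ is monotone, and $H_{t_k}'(z^{(k)})$ has a nonsingular limit for some sequences $z^{(k)}\to z^*$ and $t_k\downarrow0$.*

(c) *$f$ is monotone, and a local error bound holds: $\operatorname{dist}(z,S)\le C\|H_0(z)\|$ for all $z$ near $z^*$.*

(d) *$f$ is monotone and affine, and in every block with $n_i\ge3$ the vector $x^*+y^*$ is zero or interior to the cone.*

*Proof.* Write $z^*=(x,y)$ and $u=x+y$, and let $\zeta=(\xi,\eta)\in\ker J(z^*)$.

(a) By (3.3), $\langle\xi^i,\eta^i\rangle\le0$ for all $i$. Then (2.4) gives $\xi=0$, and hence $\eta=0$.

(b) Let $\omega_k$ be the vector in (2.1) at $(z^{(k)},t_k)$, and let $\omega$ be its limit. Since $L_y\xi+L_x\eta=0$, we have

$$L_u\omega=L_x\xi+L_y\eta=L_u(\xi+\eta).$$

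By (3.3), $\xi+\eta$ lies in the range of $L_u$. It is therefore the orthogonal projection of $\omega$ onto that range. On the other hand, (2.2) and $\langle\xi,\eta\rangle=0$ give $\|\omega\|\le\|\xi+\eta\|$. Thus $\omega=\xi+\eta$. The limit of $H_{t_k}'(z^{(k)})$ annihilates $\zeta$, so $\zeta=0$.

(c) The curve of Lemma 3.1 satisfies $\phi_0(z_\tau)=0$ and $f(x_\tau)-y_\tau=o(\tau)$. The error bound gives $\operatorname{dist}(z^*+\tau\zeta,S)=o(\tau)$, so $\zeta\in T_S(z^*)$.

(d) Take $h$ from Lemma 3.1. We claim that $z^*+\tau\zeta$ is complementary for small $|\tau|$. This is clear in a block where $x$ or $y$ is interior, or where both vanish. In any other block, either $n_i=2$, or both $x$ and $y$ are nonzero. In the latter case $\alpha_l\beta_l>0$ on $\{c_1,c_2\}^\perp$, while $\alpha_l\beta_lh_l^2=-\xi_l\eta_l=0$. So in both cases $h$ is a combination of $c_1,c_2$. Adding $\tau\zeta$ then multiplies the coefficients of $x$ and $y$ by factors near one, which proves the claim. Since $f$ is affine, $z^*+\tau\zeta\in S$. q.e.d.

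**Example 3.1** Let $n=1$ and $f(x)=x\exp(-1/x^2)$, with $f(0)=0$. Then $f$ is monotone, $S=\{(0,0)\}$, and the matrix (3.2) at the solution is $\begin{bmatrix}1&1\\0&-1\end{bmatrix}$. The kernel condition holds. Since $\|H_0(x,0)\|=f(x)$ for $x>0$, no bound $\operatorname{dist}(z,S)\le C\|H_0(z)\|^q$ with $q>0$ holds near the solution.

### 3.3 Reduction to a nonsingular smooth system

Let $w\in R^{2n}$ and $0<\theta\le1$. In a singular value decomposition of $E_\theta'(w)$, keep the singular values that are at least $\theta$. Their number $n'$ is at least $n$, because of the block row $[f'\ \ {-I}]$. Let the columns of $U$ and $V$ be the corresponding left and right singular vectors, and put

$$G(s)=U^TE_\theta(w+Vs),\qquad s\in R^{n'}.\tag{3.5}$$

**Proposition 3.2** *Let Assumption 2.1 hold, and let $z^*$ be a maximal solution satisfying the kernel condition. Let $\gamma$ be the smallest positive singular value of $J(z^*)$, and fix $\theta\in(0,1]$ with $\theta<\min\{\delta(z^*),\gamma\}$. For all $w$ sufficiently near $z^*$, we have $n'=\operatorname{rank}J(z^*)$, and there is $\bar s$ such that*

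$$\|\bar s\|\le2\|w-z^*\|,\qquad w+V\bar s\in S,\qquad G(\bar s)=0,$$

*and all singular values of $G'(\bar s)$ are at least $\gamma/2$.*

*Proof.* Let $N$ be the linear span of $S-z^*$. By Lemma 2.2 and Theorem 3.1, $E_\theta$ vanishes on an initial part of the segment from $z^*$ to any solution. Therefore

$$N\subset\ker J(z^*)\subset T_S(z^*)\subset N,$$

and these sets coincide. At a relative boundary point of $S$, the tangent cone lies in a half-space of $N$. Hence $z^*$ is a relative interior point, and $S$ coincides with $z^*+N$ near $z^*$.

As $w\to z^*$, we have $E_\theta'(w)\to J(z^*)$. Since $0<\theta<\gamma$, eventually $n'=\operatorname{rank}J(z^*)=\dim N^\perp$. Moreover, $VV^T$ tends to the orthogonal projector $\Pi$ onto $N^\perp$. So for $w$ near $z^*$, the map $\Pi V:R^{n'}\to N^\perp$ is bijective, and its inverse has norm at most $2$.

Define $\bar s$ by $\Pi V\bar s=-\Pi(w-z^*)$. The point $w+V\bar s$ lies in $z^*+N$, within $3\|w-z^*\|$ of $z^*$. It is therefore a solution, and it is a zero of $E_\theta$ by Theorem 3.1. Finally, the smallest singular value of $G'(0)$ tends to $\gamma$, and $G'(\bar s)-G'(0)\to0$. q.e.d.

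## 4. Update of the outside parameter

Proposition 3.2 requires a point near a maximal solution. We obtain such points from the usual smoothing $\phi_t$, with a regularization term of size exactly $t^2$:

$$R_t(z)=\begin{pmatrix}\phi_t(x,y)\\ f(x)+t^2x-y\end{pmatrix}.$$

The parameter $t$ is reduced once a point has been found with

$$(1+\|z\|)\,\|R_t(z)\|\le t^2.\tag{4.1}$$

Fix $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. A *damped Newton step* replaces $z$ by $z+\tau d$. Here $R_t'(z)d=-R_t(z)$, and $\tau$ is the largest of $1,\rho,\rho^2,\dots$ such that

$$\|R_t(z+\tau d)\|^2\le(1-2\sigma\tau)\|R_t(z)\|^2 .$$

**Lemma 4.1** *Under Assumption 2.1, for every $t>0$ and every starting point, damped Newton steps are well defined and reach (4.1) after finitely many steps.*

*Proof.* The mapping $f(x)+t^2x$ has the uniform Cartesian P-property; for monotone $f$, one can take $\mu=t^2/m$. If $R_t'(z)(\xi,\eta)=0$, then (2.1) and (2.2) give $\langle\xi^i,\eta^i\rangle\le0$ for every $i$. By (2.4) for this mapping, $\xi=\eta=0$. Thus $R_t'$ is nonsingular everywhere.

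By Lemma A.1 in the Appendix, the iterates stay in a compact level set of $\|R_t\|$. On this set $\|d\|\le C\|R_t(z)\|$. Uniform continuity of $R_t'$ on compact sets gives

$$\|R_t(z+\tau d)\|\le(1-\tau+o(\tau))\|R_t(z)\|,$$

uniformly in $z$. The step sizes are therefore bounded away from zero, and $R_t$ tends to zero along the bounded sequence of iterates. q.e.d.

**Proposition 4.1** *Let Assumption 2.1 hold. A sequence of points that satisfy (4.1) with parameters $t\downarrow0$ is bounded, and all its accumulation points are maximal solutions.*

*Proof.* Fix any $z^*\in S$. For a point $z$ of the sequence, write $R_t(z)=(a,b)$, $\tilde x=x-a$ and $\tilde y=y-a$. By (2.3),

$$\Delta_i:=\langle x^{*i},\tilde y^i\rangle+\langle y^{*i},\tilde x^i\rangle\ge0,$$

and

$$\Delta_i+\langle x^i-x^{*i},y^i-y^{*i}\rangle=t^2+\langle a^i,x^i+y^i-x^{*i}-y^{*i}\rangle-\tfrac12\|a^i\|^2 .$$

On the left, substitute $y-y^*=f(x)-f(x^*)+t^2x-b$. Bound the terms containing $a$ and $b$ by (4.1). With a constant $C$ depending only on $z^*$, we get

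$$\Delta_i+\langle x^i-x^{*i},f^i(x)-f^i(x^*)\rangle+t^2\|x^i-\tfrac12x^{*i}\|^2\le Ct^2.\tag{4.2}$$

Under the uniform Cartesian P-property, (4.2) gives $\mu\|x-x^*\|^2\le Ct^2$. The sequence then converges to the unique solution.

Now let $f$ be monotone. Summing (4.2) gives $\|x-x^*/2\|^2\le mC$ and $\Delta_i\le mCt^2$. So $x$ and $y=f(x)+t^2x-b$ are bounded. By continuity, every accumulation point is a zero of $R_0=H_0$.

To prove maximality, fix a block and omit its index. Take the inner product of the identity in (2.3) with the spectral vector $c_1$ of $\tilde x$. This gives $\lambda_1(\tilde x)\langle c_1,\tilde y\rangle\ge t^2/2$, where $\langle c_1,\tilde y\rangle\le\lambda_2(\tilde y)/2$. The same argument applies with $\tilde x$ and $\tilde y$ interchanged. Hence

$$\lambda_j(\tilde x)\,\lambda_{3-j}(\tilde y)\ge t^2\qquad(j=1,2).$$

The Cauchy-Schwarz inequality gives

$$\lambda_1(x^*)\lambda_2(\tilde y)+\lambda_2(x^*)\lambda_1(\tilde y)\le2\langle x^*,\tilde y\rangle\le2mCt^2 .$$

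Together these yield $\lambda_j(x^*)\le2mC\lambda_j(\tilde x)$. Symmetrically, $\lambda_j(y^*)\le2mC\lambda_j(\tilde y)$.

Since $a\to0$, every spectral value that is positive at $z^*$ is positive at each accumulation point. As $z^*\in S$ was arbitrary, the accumulation points are maximal. q.e.d.

## 5. Algorithm and its Properties

### 5.1 Algorithm

We apply one of two classical rules to the system (3.5). Each maps a point $s^{(j)}$ and a nonsingular matrix $A_j$ to $s^{(j+1)}$ and $A_{j+1}$.

**Rule (N).** Fix an integer $p\ge1$. Starting from $s=s^{(j)}$, replace $s$ by $s-A_j^{-1}G(s)$ exactly $p$ times. Call the result $s^{(j+1)}$, and set $A_{j+1}=G'(s^{(j+1)})$.

**Rule (B).** Set $d_j=-A_j^{-1}G(s^{(j)})$, $s^{(j+1)}=s^{(j)}+d_j$ and $A_{j+1}=A_j+G(s^{(j+1)})d_j^T/\|d_j\|^2$. If $d_j=0$, set $A_{j+1}=A_j$.

**Algorithm 5.1**

**Step 0.** Choose $z^{(0)}\in R^{2n}$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$, and one of the two rules. Set $k:=0$.

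**Step 1.** Put $t_k=2^{-k}$. Starting from $z^{(k)}$, take damped Newton steps for $R_{t_k}$ until (4.1) holds. Call the result $z^{(k+1)}$.

**Step 2.** For $\theta=1,\frac12,\dots,2^{-k}$ in turn, perform the following *run*.

- **Step 2.0.** Form $U$, $V$ and $G$ as in (3.5), with $w=z^{(k+1)}$. Set $s^{(0)}=0$, $v^{(0)}=w$, $A_0=G'(0)$ and $j:=0$.
- **Step 2.1.** If $|\det A_j|<\theta$, abandon the run.
- **Step 2.2.** Apply the chosen rule, and put $v^{(j+1)}=w+Vs^{(j+1)}$.
- **Step 2.3.** If
$$\|s^{(j+1)}-s^{(j)}\|+\|G(s^{(j+1)})\|+\|H_0(v^{(j+1)})\|\le2^{-j},\tag{5.1}$$
set $j:=j+1$ and return to Step 2.1. Otherwise abandon the run.

**Step 3.** When all these runs have been abandoned, set $k:=k+1$ and return to Step 1.

Since we study asymptotic behavior, we omit a stopping test.

Under Rule (N), an iteration of a run evaluates $f'$ once and $f$ at $p$ new points. It forms and factorizes one matrix of order at most $2n$, and solves $p$ systems with it. The factorization also provides the determinant.

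Under Rule (B), an iteration evaluates $f$ once and does not evaluate $f'$. Updating the inverse and the determinant by the rank-one formulas, it takes $O(n^2)$ further operations.

### 5.2 Convergence

**Theorem 5.1** *Under Assumption 2.1, Algorithm 5.1 is well defined, and exactly one of the following occurs.*

(I) *Some run is never abandoned. The parameter $\theta>0$ then stays fixed, and the iterates $v^{(j)}$ of this run converge to a solution $\bar z$.*

(II) *The sequence $\{z^{(k)}\}$ is infinite and bounded, and every accumulation point is a maximal solution.*

*Proof.* Step 1 is finite by Lemma 4.1. In a run that is never abandoned, (5.1) shows that $\{v^{(j)}\}$ is a Cauchy sequence and that $H_0(v^{(j)})\to0$. If every run is abandoned, Proposition 4.1 applies. q.e.d.

The next theorem is our main result.

**Theorem 5.2** *Let Assumption 2.1 hold, and let $f'$ be locally Lipschitz.*

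(a) *In case (I),*

$$\|v^{(j+1)}-\bar z\|=\begin{cases}O(\|v^{(j)}-\bar z\|^{p+1})&\text{under Rule (N)},\\ o(\|v^{(j)}-\bar z\|)&\text{under Rule (B)}.\end{cases}$$

(b) *In case (II), the kernel condition fails at every accumulation point of $\{z^{(k)}\}$.*

*Consequently, if the kernel condition holds at every maximal solution, then case (I) occurs from every starting point, with the rates in (a).*

*Proof.* We first record two estimates. Suppose that $G(\bar s)=0$, and that $G'$ has Lipschitz constant $L$ on a ball around $\bar s$ containing the iterates under consideration. Put

$$\varepsilon_j=\|s^{(j)}-\bar s\|,\qquad D_j=A_j-G'(\bar s),\qquad \kappa_j=\|A_j^{-1}\|(\|D_j\|+L\varepsilon_j).$$

We have

$$s-A_j^{-1}G(s)-\bar s=A_j^{-1}\bigl[D_j(s-\bar s)+G'(\bar s)(s-\bar s)-G(s)\bigr].$$

For $\|s-\bar s\|\le\varepsilon_j$, this vector has norm at most $\kappa_j\|s-\bar s\|$. Hence, reading $p=1$ for Rule (B),

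$$\kappa_j\le1\quad\Longrightarrow\quad\varepsilon_{j+1}\le\kappa_j^{\,p}\,\varepsilon_j.\tag{5.2}$$

Under Rule (N), $\|D_j\|\le L\varepsilon_j$. Under Rule (B), suppose $d_j\ne0$, and put $\hat d_j=d_j/\|d_j\|$ and $\bar\varepsilon_j=\max\{\varepsilon_j,\varepsilon_{j+1}\}$. Since $G(s^{(j+1)})=G(s^{(j+1)})-G(s^{(j)})-A_jd_j$, we have

$$G(s^{(j+1)})/\|d_j\|=-D_j\hat d_j+r_j,\qquad\|r_j\|\le L\bar\varepsilon_j.\tag{5.3}$$

Thus $D_{j+1}=D_j(I-\hat d_j\hat d_j^T)+r_j\hat d_j^T$. In the Frobenius norm, this gives

$$\|D_{j+1}\|_F^2\le\|D_j\|_F^2-\|D_j\hat d_j\|^2+L^2\bar\varepsilon_j^2.\tag{5.4}$$

(a) By (5.1), $s^{(j)}$ converges to a zero $\bar s$ of $G$, and $\varepsilon_j\le2^{1-j}$. Since $V$ has orthonormal columns, $\varepsilon_j=\|v^{(j)}-\bar z\|$. By Theorem 3.1, $G'$ is Lipschitz on bounded sets.

Under Rule (N), the matrices $A_j$ are bounded and $|\det A_j|\ge\theta$. Their inverses are therefore bounded, so $\kappa_j=O(\varepsilon_j)$. Now (5.2) gives $\varepsilon_{j+1}=O(\varepsilon_j^{p+1})$.

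Under Rule (B), we may assume that no $d_j$ vanishes, since otherwise the sequence is eventually constant. Summing (5.4) shows that $A_j$ is bounded and that $D_j\hat d_j\to0$. Again the inverses are bounded. By (5.3), $\|d_{j+1}\|=o(\|d_j\|)$. Therefore

$$\varepsilon_{j+1}\le\sum_{l>j}\|d_l\|=o(\|d_j\|).$$

Since $\|d_j\|\le\varepsilon_j+\varepsilon_{j+1}$, we get $\varepsilon_{j+1}=o(\varepsilon_j)$.

(b) Suppose that the kernel condition holds at an accumulation point $z^*$. By Theorem 5.1, $z^*$ is maximal. With $\gamma$ and $n'$ as in Proposition 3.2, fix a power $\theta\le1$ of $1/2$ such that

$$\theta<\min\{\delta(z^*),\ \gamma,\ (\gamma/4)^{n'}\}.$$

For all large $k$, Step 2 performs a run with this $\theta$. Consider such runs along a subsequence with $w=z^{(k+1)}\to z^*$, and take $\bar s$ from Proposition 3.2. Then $\varepsilon_0=\|\bar s\|\to0$. We may take for $L$ a Lipschitz constant of $E_\theta'$ on a fixed ball around $z^*$, so $L$ does not depend on $k$.

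We show by induction on $j$ that, for small $\varepsilon_0$, iteration $j$ passes both tests and $\varepsilon_{j+1}\le\varepsilon_j/2$. Assume this for all earlier iterations. Under either rule,

$$\|D_j\|\le\sqrt{2n+2}\,L\varepsilon_0.$$

For Rule (B), this follows from (5.4) and $\|D_0\|_F^2\le2nL^2\varepsilon_0^2$. Hence, for $\varepsilon_0$ below a bound independent of $j$ and $k$, all singular values of $A_j$ are at least $\gamma/4$, and $\kappa_j\le1/2$. The test in Step 2.1 is passed, and (5.2) gives $\varepsilon_{j+1}\le\varepsilon_j/2$.

Both $G(s)$ and $H_0(w+Vs)$ vanish at $\bar s$ and are Lipschitz near it, uniformly in $k$. So the left side of (5.1) is at most $C\varepsilon_j\le C\varepsilon_02^{-j}$, with $C$ independent of $j$ and $k$. For $\varepsilon_0\le1/C$ this completes the induction.

Thus some run is never abandoned, which contradicts (II). q.e.d.

**Corollary 5.1** *Let $S\ne\emptyset$ and let $f'$ be locally Lipschitz. Case (I), with the rates of Theorem 5.2, occurs from every starting point in each of the following situations.*

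1. *$f$ has the uniform Cartesian P-property.*
2. *$f$ is monotone, and a local error bound holds at every maximal solution.*
3. *$f$ is monotone, $S=\{z^*\}$, and $J(z^*)$ is nonsingular.*
4. *$f$ is monotone and affine, and either a strictly complementary solution exists or all $n_i\le2$.*

*Moreover, for monotone $f$, case (II) can occur only if every accumulation point of $\{H_{t_k}'(z^{(k+1)})\}$ is singular.*

*Proof.* Combine Theorem 5.2 with Proposition 3.1. In situation 4, note that if one solution is strictly complementary, then every maximal solution is. For the last assertion, pass to a subsequence along which the bounded sequence $z^{(k+1)}$ also converges, and use Proposition 3.1(b). q.e.d.

Situation 1 contains the problems of [18, Theorem 5.1], and Condition A is not needed. By the last assertion, the nonsingularity hypothesis of [18, Theorem 5.2], imposed on our outer iterates, excludes case (II). Boundedness of $S$ is not needed.

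### 5.3 Sharpness

We first examine the hypothesis. A *first-order datum* is a triple $(x,y,M)$, where $(x,y)$ is a complementary pair and $M$ is positive semidefinite. Let $Q$ be a nonsingular matrix with $Q\mathcal K=\mathcal K$; by self-duality, $Q^{-T}\mathcal K=\mathcal K$ as well. The change of variables $x\mapsto Qx$ in (1.1) transforms the datum into

$$(Qx,\ Q^{-T}y,\ Q^{-T}MQ^{-1}).$$

We call these data *equivalent*.

Let $\mathcal F(x,y,M)$ be the class of monotone mappings $f$ with Lipschitz Jacobian for which (1.1) has a unique solution $(\bar x,\bar y)$, and $(\bar x,\bar y,f'(\bar x))$ is equivalent to $(x,y,M)$. We allow equivalent data because fixing the datum itself would disclose the solution.

A *deterministic method* chooses points $v_1,v_2,\dots\in R^n$, each determined by the values of $f$ and $f'$ at the earlier ones. Its iterates are counted among these points. It is *superlinear on $f$* if $\|v_k-\bar x\|^{1/k}\to0$.

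**Theorem 5.3** *There is a deterministic method that is superlinear on every $f\in\mathcal F(x,y,M)$ if and only if $J((x,y),M)$ is nonsingular. In the singular case, for every deterministic method there are $f\in\mathcal F(x,y,M)$ and $c,q>0$ such that $\|v_k-\bar x\|\ge cq^k$ for all $k$.*

*Proof.* By statement 3 of Lemma 3.1, nonsingularity of $J$ is preserved under equivalence. In the nonsingular case, Algorithm 5.1 with $p=1$ is therefore superlinear on the whole class, by Corollary 5.1(3).

Now let $(\xi,\eta)$ be a nonzero kernel vector. Since $\eta=M\xi$, we may assume $\|\xi\|=1$. Take the curve (3.4), and choose $r_0\in(0,1]$ such that

$$\tfrac12|\tau-\tau'|\le\|x_\tau-x_{\tau'}\|\le2|\tau-\tau'|\qquad(\tau,\tau'\in[-r_0,r_0]).$$

Put $M_\tau=Q_\tau^{-1}MQ_\tau^{-1}$ and

$$g_\tau(v)=y_\tau+M_\tau(v-x_\tau)+\|v-x_\tau\|(v-x_\tau).$$

The symmetric part of $g_\tau'(v)$ is at least $\|v-x_\tau\|I$. The Jacobian of $v\mapsto\|v\|v$ is positively homogeneous of degree one and smooth away from zero, so it is Lipschitz. Hence $g_\tau'(v)$ is Lipschitz in $(\tau,v)$ for $|\tau|\le r_0$. With dots denoting derivatives in $\tau$,

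$$\dot y_\tau-M_\tau\dot x_\tau=Q_\tau^{-1}(\eta-M\xi)=0.$$

It follows that $\|\partial_\tau g_\tau(v)\|\le C\|v-x_\tau\|$.

Let $\Omega(v)=1-\chi(\|v\|^2)$. This function equals one for $\|v\|\le1/2$ and zero for $\|v\|\ge1$. For $0<r\le r_0$, $0<\kappa\le1/5$ and $\tau,\tau'\in[-r_0,r_0]$ with $|\tau'-\tau|=\kappa r$, put

$$P(v)=\Omega\bigl((v-x_\tau)/r\bigr)\bigl(g_{\tau'}(v)-g_\tau(v)\bigr).\tag{5.5}$$

On the ball $\|v-x_\tau\|\le r$, the difference $g_{\tau'}-g_\tau$ is $O(\kappa r^2)$. Its Jacobian is $O(\kappa r)$ and has a bounded Lipschitz constant. Therefore $\|P'\|\le C_1\kappa r$, and $P'$ has Lipschitz constant at most $C_1$, with $C_1$ independent of $\tau,\tau',r,\kappa$.

Fix $\kappa$ with $C_1\kappa<1/2$. The mapping $g_\tau+P$ equals $g_{\tau'}$ for $\|v-x_\tau\|\le r/2$. Elsewhere the symmetric part of its Jacobian is at least $(r/2-C_1\kappa r)I$. So this Jacobian is positive definite except at $x_{\tau'}$.

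We now construct $f$. Put $r_k=(\kappa/4)^kr_0$, $\tau_0=0$ and $f_0=g_0$. Let $B_k$ be the closed ball with center $x_{\tau_k}$ and radius $r_k$. Suppose that $f_k=g_{\tau_k}$ on $B_k$, and that the first $k$ points chosen by the method for $f_k$ lie outside $B_k$. Let $v_{k+1}$ be its next point.

The two points $x_{\tau_k\pm\kappa r_k}$ are at least $\kappa r_k$ apart. Choose $\tau_{k+1}=\tau_k\pm\kappa r_k$ so that $\|v_{k+1}-x_{\tau_{k+1}}\|\ge\kappa r_k/2$. All these parameters stay in $[-r_0,r_0]$. Set $f_{k+1}=f_k+P$, using $(\tau,\tau',r)=(\tau_k,\tau_{k+1},r_k)$ in (5.5).

The earlier answers do not change, and $v_{k+1}\notin B_{k+1}$. The ball $B_{k+1}$ lies within $9\kappa r_k/4<r_k/2$ of $x_{\tau_k}$. Hence $f_{k+1}=g_{\tau_{k+1}}$ on $B_{k+1}$, and the induction continues.

The mapping $f_{k+1}$ equals $g_{\tau_k}+P$ on $B_k$ and $f_k$ outside $B_k$. So the Jacobians $f_k'$ have a common Lipschitz constant. The corrections are summable in the $C^1$ norm, and $f_k$ converges to a mapping $f$ with Lipschitz Jacobian. This mapping equals $f_k$ outside $B_k$, so the method chooses the same points for $f$.

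Let $\bar\tau=\lim\tau_k$ and $\bar x=x_{\bar\tau}$. Since $\bar x\in B_k$ for all $k$, we have $f(\bar x)=y_{\bar\tau}$ and $f'(\bar x)=M_{\bar\tau}$. The Jacobian of $f$ is positive definite except at $\bar x$. Thus $f$ is strictly monotone, and $(x_{\bar\tau},y_{\bar\tau})$ is the unique solution. Hence $f\in\mathcal F(x,y,M)$.

Finally, $v_k\notin B_k$ and $\bar x\in B_{k+1}$ give $\|v_k-\bar x\|\ge r_k/2$. q.e.d.

We next examine the order. An *iteration without memory with $p$ values* is a deterministic rule that computes a point $\mathcal A_f(x)$ from $x$, $f(x)$, $f'(x)$ and the values of $f$ at $p-1$ further, adaptively chosen points. Rule (N), applied to $E_\theta$ from the point $(x,f(x))$, is of this kind.

**Theorem 5.4** *Let $n\ge2p$. For every iteration without memory with $p$ values, there are a strongly monotone $f$ with Lipschitz Jacobian, a zero $\bar x\in\operatorname{int}\mathcal K$ of $f$, and points $x^{(k)}\to\bar x$, different from $\bar x$, such that*

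$$\|\mathcal A_f(x^{(k)})-\bar x\|\ge12^{-(p+1)}\|x^{(k)}-\bar x\|^{p+1}\qquad\text{for all }k.$$

The proof is in Appendix B. Within this class of iterations, the local order $p+1$ cannot be exceeded even for strongly monotone, strictly complementary problems.

## Appendix

### A Level-boundedness without Condition A

**Lemma A.1** *Let $g$ be continuous and have the uniform Cartesian P-property, and let $t>0$. Then $\|\phi_t(x,y)\|^2+\|g(x)-y\|^2$ has bounded level sets.*

*Proof.* On a level set, $a=\phi_t(x,y)$ and $b=g(x)-y$ are bounded, and so is $g(a)$. Apply the P-property to the points $x$ and $a$. For some $i$, using (2.3),

$$\begin{aligned}\mu\|x-a\|^2&\le\langle x^i-a^i,y^i-a^i\rangle+\langle x^i-a^i,a^i+b^i-g^i(a)\rangle\\&\le t^2+\tfrac12\|a\|^2+\|x-a\|\,\|a+b-g(a)\|.\end{aligned}$$

Hence $x$ is bounded, and so is $y=g(x)-b$. q.e.d.

### B Proof of Theorem 5.4

We start with $f_0(v)=v-e$, its zero $a_0=e\in\operatorname{int}\mathcal K$, and a small $r_0\le1/8$. Put $r_{k+1}=\frac13(r_k/4)^{p+1}$. We construct $C^\infty$ mappings $f_k$ and points $a_k$ such that $\|f_k'-I\|\le1/2$ everywhere, $f_k(a_k)=0$, and $f_k$ is affine on the closed ball $B_k$ with center $a_k$ and radius $3r_k$.

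**One stage.** Write $a=a_k$, $r=r_k$, and $f_k(v)=M(v-a)$ on $B_k$. Choose $x^{(k)}$ with $\|x^{(k)}-a\|=2r$. For $v\in R^n$, put $\hat v=(v-a,r)\in R^{n+1}$. With $\Omega$ as in the proof of Theorem 5.3, set

$$f_{k+1}(v)=f_k(v)-r\,\Omega\bigl((v-a)/r\bigr)MW\hat v,\tag{B.1}$$

where $W$ is an $n\times(n+1)$ matrix of norm at most one. The value and the Jacobian at $x^{(k)}$ do not depend on $W$.

We define $W$ while the iteration is carried out from $x^{(k)}$. Let $v_1,\dots,v_{p-1}$ be its further evaluation points, and let $v_p$ be its output. Let $\Pi:R^{n+1}\to R^n$ drop the last coordinate.

When $v_j$ is announced, extend the orthonormal family $q_1,\dots,q_{j-1}$ in $R^{n+1}$ by a vector $q_j$ so that $\hat v_j\in Z_j:=\operatorname{span}\{q_1,\dots,q_j\}$. Choose a unit vector $b_j\in R^n$ orthogonal to $b_1,\dots,b_{j-1}$ and to $\Pi Z_j$. This is possible since $2j-1<n$. Set $Wq_j=b_j$, which determines $f_{k+1}(v_j)$. At the end, set $W=0$ on $Z_p^\perp$. Then $\|W\|=1$.

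Let $T=\Pi-rW$ and $\mu_j=(r/4)^j$. We claim that

$$\|Th\|\ge\mu_j\|h\|\qquad(h\in Z_j).\tag{B.2}$$

This is trivial for $Z_0=\{0\}$. For the induction step, let $h=h'+\alpha q_j$ be a unit vector with $h'\in Z_{j-1}$. The component of $Th$ along $b_j$ gives $\|Th\|\ge r|\alpha|$. Since $\|T\|\le2$, we also have

$$\|Th\|\ge\mu_{j-1}\|h'\|-2|\alpha|\ge\mu_{j-1}-3|\alpha|.$$

Use the first bound if $|\alpha|\ge\mu_{j-1}/4$, and the second otherwise. This proves (B.2).

For $\|v-a\|\le r/2$, we have $f_{k+1}(v)=MT\hat v$. The affine map $v\mapsto T\hat v$ has linear part within $r$ of $I$, and its value at $a$ has norm at most $r^2$. So it has a zero $a_{k+1}$ with $\|a_{k+1}-a\|\le2r^2$. The ball $B_{k+1}$ lies within $r/2$ of $a$, so $f_{k+1}$ is affine on it. By (B.2) and $\|\hat v_j\|\ge r$,

$$\|v_j-a_{k+1}\|\ge\tfrac12\|T\hat v_j\|\ge\tfrac r2(r/4)^p=6r_{k+1}\qquad(j=1,\dots,p).\tag{B.3}$$

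Thus $B_{k+1}$ contains neither $x^{(k)}$ nor any $v_j$. Later stages therefore do not change the information used at this one.

**The limit.** The correction in (B.1) is $O(r_k^2)$, its Jacobian is $O(r_k)$, and its second derivative is bounded, with constants independent of $k$ and $r_0$. For small $r_0$, this keeps $\|f_k'-I\|\le1/2$ at all stages. Each correction is supported where $f_k$ is affine, so the second derivatives of the $f_k$ are uniformly bounded.

Hence $f_k$ converges in $C^1$ to a strongly monotone $f$ with Lipschitz Jacobian. Its zero is $\bar x=\lim a_k$, which lies in $\operatorname{int}\mathcal K$ when $r_0$ is small. Since $\bar x\in B_{k+1}$, (B.3) gives

$$\|\mathcal A_f(x^{(k)})-\bar x\|\ge3r_{k+1}=(r_k/4)^{p+1}.$$

Together with $r_k\le\|x^{(k)}-\bar x\|\le3r_k$, this proves the theorem. q.e.d.
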